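# Bridges and the Approximability of Balanced Edge Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study partitions of the edges of a connected graph into $k$ connected parts, where $k$ is part of the input and either the heaviest part is minimized or the lightest part is maximized. Both problems are known to have 2-approximations. We prove that this ratio is optimal for both unless P = NP, even for unit weights. We then break the factor 2 for unit-weight graphs without bridges. Such a graph with $m$ edges can be partitioned in polynomial time into $k$ connected parts with at least $\frac23\lfloor m/k\rfloor$ edges each, and also into $k$ connected parts with at most $\frac32\lceil m/k\rceil$ edges each. This gives a $\frac32$-approximation for both objectives on this class. For the max-min objective, we prove that $\frac32$ is optimal on this class unless P = NP.

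## 1 Introduction

Dividing a road or cable network into districts of similar size leads to the *connected-edge-partition problem* (CEP). Its min-max version minimizes the weight of the heaviest part, and its max-min version maximizes the weight of the lightest part.

Borndörfer, Elijazyfer, and Schwartz [BES19] gave a 2-approximation for both versions. A weight restriction in their max-min result was later removed [Bor+21]. These algorithms split off one part after another along a spanning tree. This raises two questions: can a more sophisticated algorithm beat the factor 2, and can higher connectivity be exploited?

In this paper, we answer the first question in the negative. Unless P = NP, neither version has a $(2-\varepsilon)$-approximation for any $\varepsilon>0$, even with unit weights. For the min-max CEP this holds already on planar graphs of maximum degree 3.

The second question has a positive answer. For unit weights, excluding bridges suffices to lower the ratio to $\frac32$ for both versions. For the max-min CEP we prove a matching lower bound. We do not know whether $\frac32$ is optimal for the min-max CEP on bridgeless graphs.

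Table 1: Ratios for the CEP with unit weights. Optimality assumes P ≠ NP.

| | min-max | max-min |
|---|---|---|
| connected graphs | 2 is optimal (Theorem 11) | 2 is optimal (Theorem 10) |
| bridgeless graphs | $\frac32$-approximation (Corollary 6) | $\frac32$-approximation, optimal (Corollary 6, Theorem 10) |

Section 2 fixes the notation and discusses earlier work. Section 3 develops a reduction scheme for bridgeless graphs and applies it to both objectives. Section 4 contains the lower bounds.

## 2 Problem formulation

**Problem formulation** An instance of the CEP consists of a connected graph $G$, positive edge weights $w$ with maximum $w_{\max}$, and a number $k\in\mathbb N$. A *connected $k$-partition* divides $E(G)$ into $k$ sets, each of which is empty or forms a connected subgraph. Different parts may share vertices. The optimum is at least $w(G)/k$ for the min-max CEP and at most $w(G)/k$ for the max-min CEP. A connected graph is *bridgeless* if it is 2-edge-connected.

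**Related work** Jünger, Reinelt, and Pulleyblank [JRP85] asked when the edges can be partitioned into connected subgraphs of size $s$, apart from one smaller remainder. They showed that this is always possible in 4-edge-connected graphs. In bridgeless graphs it is possible for $s=3$, but not always for $s=4$. Our Corollary 6 gives approximate versions for all part sizes.

Chu, Wu, and Chao [CWC13] find a partition whose weights differ by a factor of at most 2, provided that $w_{\max}\le w(G)/2k$. The 2-approximations of [BES19; Bor+21] use the claw-freeness of line graphs. For vertex partitions of general graphs, Casel et al. [Cas+21] give 3-approximations.

Bei and Suksompong [BS21] consider divisible edges. They show that $k$ agents can each be guaranteed a connected share of $1/(2k-1)$, which is tight on stars. For two agents they obtain $1/2$ on bridgeless graphs. We are not aware of an earlier ratio below 2 for bridgeless graphs and arbitrary $k$.

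Dyer and Frieze [DF85] proved that partitioning the edges into connected triples is NP-hard. This yields lower bounds of $\frac43$ for the min-max CEP and $\frac32$ for the max-min CEP on general graphs, which are the best earlier bounds known to us.

## 3 Approximating the CEP on bridgeless graphs

We repeatedly shrink the graph while keeping it bridgeless. Some weight is collapsed into indivisible lumps along the way, and a potential function accounts for the lost flexibility.

### 3.1 A general reduction scheme

**Definition 1.** A *frame* is a loopless 2-edge-connected multigraph $H$ of maximum degree at most 3, with vertex weights $w:V\to\mathbb N_0$ and a root $r$ of degree 2. The root and all vertices of degree 3 have weight 0.

A *piece* is a nonempty connected set $U\subseteq V\setminus\{r\}$. Its *arms* are the edges leaving $U$. A piece is

- *loose* if $H-U$ is 2-edge-connected or a single vertex,
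- a *link* if it has exactly two arms,
- a *thread* if it is a link that induces a path,
- a *block* if it is a link with at least two vertices and $H[U]$ is 2-edge-connected.

For $U\subseteq V$, let $n(U)$ be the number of vertices of positive weight in $U$, and let $a(U):=\max(\{1\}\cup\{w(v):v\in U\})$. Then
$$n(U)\le w(U)-a(U)+1. \tag{1}$$

A frame has no cut vertex, because its degrees are at most 3. Hence $V\setminus\{r\}$ is a link. The complement of any link is connected, and all vertices of a thread have degree 2.

Deleting the bridges of $H[U]$ decomposes a link $U$ into a chain of *beads*, with the two arms at the ends of the chain. Every bead is a block or a single vertex, and consecutive beads form a link.

Our first lemma is a variant of the $st$-numbering [LEC67].

**Lemma 2.** *Let $Y\subseteq U$ be pieces such that $H-Y$ and $H-U$ are connected. We can add the vertices of $U\setminus Y$ to $Y$ one at a time such that every intermediate set $Y'$ is connected and every component of $H[U\setminus Y']$ is incident with an arm of $U$.*

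*Proof.* It suffices to add one vertex so that $Y$ and $H-Y$ stay connected. Extend a spanning tree of $H-U$ to a spanning tree of $H-Y$, rooted at $r$. Let $v$ be a deepest vertex of $U\setminus Y$ with a neighbor in $Y$. A component of $H-Y-v$ that misses $r$ would consist of descendants of $v$. These lie in $U$ and have no neighbor in $Y$, so $v$ would be a cut vertex of $H$. □

A *division* of a link $S$ is a partition $S=S_1\cup S_2$ in which $S_i$ is either empty, or connected and incident with the $i$-th arm. Starting Lemma 2 at the inner end of the first arm gives an order of $S$ in which every prefix and its complement form a division. We call it the *order of the link*.

The next lemma isolates a prescribed vertex in a loose piece and leaves only a path. The rerouting in its proof follows Tutte's argument for non-separating paths [Tut63].

**Lemma 3.** *Let $Z$ be a block, or a loose piece with at least three arms, and let $v\in Z$ have degree 2. In polynomial time we can find either a loose link $I\subsetneq Z$ that is not a thread, or a partition $Z=K\cup P$ with the following properties.*

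*i) $K$ is loose and contains $v$, and $P$ is a thread of $H-K$.*

*ii) If $Z$ has at least three arms, then one of them is incident with $K$.*

*iii) If $Z$ is a block, then both ends of $P$ are adjacent to $K$. The inner vertices of $P$, if any, lie in a loose piece properly contained in $Z$, which we also find.*

*Proof.* An *ear* is a path $P$ in $H[Z]$ together with two distinct arms of $Z$, one at each end. Adding an ear to $H-Z$ gives a 2-edge-connected graph $B$. This is clear if $Z$ is loose. If $Z$ is a link, then $B$ arises from $H$ by contraction and subdivision. It follows that

$(*)$ for every ear $P$, each component $Q$ of $H[Z\setminus P]$ is loose.

Indeed, an edge of $H-Q$ outside $B$ lies on a cycle of $H$, and the excursions of this cycle into $Q$ can be replaced by paths in $B$.

Some ear avoids $v$. If $Z$ is a block, the inner ends of its arms have degree 3, so they differ from $v$, and $H[Z]-v$ is connected. Now let $Z$ have at least three arms. If $v$ is incident with an arm, then $H[Z]-v$ is connected and retains two arms. Otherwise its at most two components share all arms, and one of them has two.

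Fix such an ear $P$, and let $K$ be the component of $H[Z\setminus P]$ containing $v$. Mark the vertices of $P$ that are adjacent to $K$. At least one vertex is marked, and every vertex of $P$ has at most one edge outside the ear.

A *detour* is a path that uses no edge of the ear, avoids $K$, starts on $P$, and ends as soon as it returns to $P$ or leaves $Z$. Its ends on $P$ are unmarked. Suppose that a detour leaves $Z$, or that a marked vertex lies between its two ends. In both cases we can reroute the ear along the detour so that it misses a marked vertex. This enlarges $K$. We repeat until no such detour exists.

Now every arm outside the ear is incident with $K$, which proves ii). Call a maximal subpath of unmarked vertices of $P$ a *gap*. Every chord of $P$, and every component of $H[Z\setminus P]$ other than $K$, attaches to a single gap. A gap together with its attached components is therefore a link $I\subsetneq Z$.

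We claim that $I$ is loose. If the gap lies between two marked vertices, bypass it through $K$ and apply $(*)$. If the gap contains an end of $P$, then a single edge joins $I$ to $Z\setminus I$, so $Z$ is not a block. We then bypass the gap through $K$ and an arm at $K$, and apply $(*)$ again.

If some $I$ is not a thread, we return it. Otherwise there are no chords and no further components, so i) holds. For a block, we have just seen that both ends of $P$ are marked. Applying $(*)$ to an ear that joins these ends through $K$ completes the proof of iii). □

We use three operations, each of which produces a frame.

**Straightening.** Let $U$ be a link that is not a thread. Replace $H[U]$ by a path through the same vertices, in the order of the link. This decreases the number of edges. Every connected set of the new frame that is not contained in $U$ is also connected in $H$.

**Deleting and hanging.** Let $Z\ne V\setminus\{r\}$ be loose. Since $H-Z$ has minimum degree at least 2, the outer ends of the arms of $Z$ are distinct, have degree 3 in $H$, and have weight 0. We delete $Z$. If a connected set $Q\subseteq Z$ has an arm ending in $u\notin Z$, we may *hang $Q$ at $u$* by giving $u$ the weight $w(Q)$. When a solution is lifted back to $H$, the set containing $u$ receives $Q$.

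**Contracting.** Replace a link $S$ by one vertex $z$ with a weight $b$ to be specified. Let $Y\ni z$ be connected in the new frame. Write $Y\setminus\{z\}$ as a disjoint union $Y_1\cup Y_2$, where $Y_i$ is empty, or is connected and contains the outer end of the $i$-th arm. Every division of $S$ lifts $Y$ to the two connected sets $Y_1\cup S_1$ and $Y_2\cup S_2$.

For each objective we will define *short* links, *ripe* sets and *large* sets. A piece is *critical* if it is a ripe link or a large loose piece. Algorithm 1 shows the common outline.

**Algorithm 1:** Reduce$(H,k)$

1. If $(H,k)$ is a base case, solve it directly.
2. Straighten short links until all of them are threads.
3. Set $Z\leftarrow V\setminus\{r\}$.
4. While the case analysis finds a critical piece $Z'\subsetneq Z$, set $Z\leftarrow Z'$.
5. Apply the step prescribed for $Z$. It yields a frame $H'$ and accounts for $\ell\ge1$ sets.
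6. Lift the solution of Reduce$(H',k-\ell)$ to $H$.

In the proofs we treat $Z$ as an inclusion-minimal critical piece. Minimality is only applied to explicitly constructed subsets, so line 4 suffices. Links can be enumerated via pairs of edges, and no operation enlarges the graph. Thus the running time is polynomial.

For both objectives, a loose link that is not short will be critical. After line 2, the first outcome of Lemma 3 would therefore contradict minimality, and we always obtain the partition $K\cup P$.

### 3.2 The max-min objective

**Theorem 4.** *Let $L\ge1$ be an integer, let $H$ be a frame with weights at most $L$, and define $\Phi(U):=w(U)+n(U)$. If $\Phi(V)\ge(3L+1)k$, then we can find $k$ disjoint connected sets of weight greater than $L$ in polynomial time.*

*Proof.* A set is *large* if its weight exceeds $L$, and a link is *short* if it is not large. A set $U$ is *ripe* if $w(U)-a(U)\ge L$. By (1),
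$$U\text{ not ripe}\quad\Longrightarrow\quad n(U)\le L\ \text{ and }\ w(U)\le L-1+a(U). \tag{2}$$

We use induction on $k$, and there is nothing to do for $k\le 0$. For $k=1$ we have $w(V)\ge\Phi(V)/2>L$. For $k\ge2$ the link $V\setminus\{r\}$ is ripe. Straightening short links is safe, since they contain no large set.

It suffices to find a step that accounts for $\ell\ge1$ large sets and lowers $\Phi$ by at most $(3L+1)\ell$. We first analyze two kinds of steps.

*Contracting a ripe link $S$.* Put $b:=w(S)-a(S)-L$, and assume $b\le L$. Extend a solution of the new frame to a partition of its vertices, and let $Y$ be the set containing $z$. Let $S_1$ be the shortest prefix of $S$ for which $Y_1\cup S_1$ is large. It exists because $S$ is large.

If $S_1$ is empty, then $Y_2\cup S$ is large as well. Otherwise $w(Y_1\cup S_1)\le L+a(S)$, and hence
$$w(Y_2\cup S_2)\ \ge\ (L+1-b)+w(S)-(L+a(S))\ =\ L+1.$$
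So the lift gains one large set, and $\Phi$ drops by at most
$$n(S)+L+a(S). \tag{3}$$

Call a ripe set $S$ *barely ripe* if $S\setminus\{y\}$ is not ripe for some vertex $y$. In this case (2) gives $n(S)\le L+1$ and $b\le L-1$. Contracting a barely ripe link therefore costs at most $2L+1+a(S)$.

*Deleting a large loose piece $Z\neq V\setminus\{r\}$ with $w(Z)\le3L$.* Use Lemma 2 to grow a set $Y$ from a single vertex until it is large. Then $w(Y)\le L+a(Z)$. We output $Y$ and all large components of $H[Z\setminus Y]$, and we hang the other components. The potential drops by at most
$$n(Z)+L+a(Z), \tag{4}$$
plus at most $2L$ for each large component.

Now let $Z$ be a minimal critical piece and put $a:=a(Z)$.

*Case 1: $Z$ is a link that is not ripe.* Then $Z$ is large, loose and different from $V\setminus\{r\}$. By (2) we may delete it, and (4) is at most $3L$.

*Case 2: $Z$ is a ripe link, and one of its end beads is a single vertex.* A single vertex is not ripe, so removing this bead leaves a link. By minimality, $Z$ is barely ripe. Contracting it costs at most $3L+1$.

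*Case 3: $Z$ is loose with at least three arms, or a ripe link whose end beads are blocks.* We choose a vertex $v\in Z$ of weight $a$ and a set $Z'\ni v$. In the first situation, let $Z':=Z$.

In the second situation, $v$ lies in an end bead, which we call $Z'$. To see this, note that all blocks are large after straightening. If $v$ were in neither end bead, removing the last bead would leave a link containing $v$ and the first bead. That link would be ripe, contradicting minimality.

The set $R:=Z\setminus Z'$ is empty or a link, and it is not ripe. Lemma 3 gives $Z'=K\cup P$ with $v\in K$. By minimality $w(K)\le L$, so (1) yields
$$n(K)\le L+1-a.$$

Suppose first that $P\cup R$ is not ripe. Then (2) gives $n(Z)\le2L+1-a$ and $w(Z)\le 2L-1+a$. If $Z$ is a link, we contract it, with $b\le L-1$. Otherwise we delete it. Both (3) and (4) are at most $3L+1$.

Now suppose that $P\cup R$ is ripe. Add the vertices of $P$ to $R$ one by one, starting next to $R$, or at either end if $R$ is empty. Stop at the first ripe set $S$. It is a barely ripe link of $H-K$.

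The set $K$ has a neighbor $u\notin K\cup S$. If $Z$ has at least three arms, this follows from Lemma 3 ii). Otherwise take the far end of $P$, which has weight 0 and is therefore not added to $S$.

We delete $K$, hang it at $u$, and contract $S$. The total drop is at most
$$(n(K)-1)+(2L+1+a(S))\ \le\ (L-a)+(2L+1+a)\ =\ 3L+1.\qquad\square$$

### 3.3 The min-max objective

**Theorem 5.** *Let $W\ge2$ be an integer, let $H$ be a frame with weights at most $W/2$, and define $\Psi(U):=4w(U)-n(U)$. If $\Psi(V)\le(2W+1)k$, then we can find, in polynomial time, at most $k$ disjoint connected sets of weight at most $W$ that cover all vertices of positive weight.*

*Proof.* Put $C:=2W+1$ and $\delta(U):=W+1-2a(U)\ge1$. A link is *short* if its weight is at most $W$. A set $U$ is *ripe* if $w(U)+a(U)>W$, and *large* if $\Psi(U)\ge C$. From (1) we obtain
$$\Psi(U)\ge 3w(U)+a(U)-1\qquad\text{and}\qquad\Psi(U)\ge3n(U)+4(a(U)-1). \tag{5}$$
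Together with (1), this gives
$$n(U)\le\delta(U)\ \text{ if $U$ is not ripe},\qquad n(U)\le\delta(U)+1\ \text{ if $U$ is not large}. \tag{6}$$

We use induction on $k$. If $w(V)=0$, no set is needed, and if $0<w(V)\le W$, one set suffices. So assume $w(V)>W$. Then $V\setminus\{r\}$ is ripe.

Straightening a short link $U$ is safe. If a set of the new solution lies inside $U$, replace it by $U$ and remove $U$ from all other sets. These remain connected, because none of them passes through the path.

The *gain* of a step is the drop of $\Psi$ minus $C$ times the number of additional sets. It suffices to find a step with nonnegative gain that accounts for at least one set. We will use the identity
$$4(W+1-a(U))-C=2\delta(U)+1. \tag{7}$$

*Disposing of a set.* Let $Q$ be a connected subset of a deleted loose piece that is incident with one of its arms, and let $w(Q)\le W$. If $w(Q)\le W/2$, we hang $Q$. Otherwise we output it, and then $C\le4w(Q)-1$. In both cases the charge for $Q$ is at most $4w(Q)-1$, or 0 if $w(Q)=0$.

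*Contracting a link $S$.* Let $0\le b\le W/2$. We call $b$ *valid* if, for all integers $c_1,c_2\ge0$ with $c_1+c_2\ge W+b$, some division of $S$ satisfies $w(S_i)\le c_i$ for $i=1,2$. With a valid $b$, every solution lifts at the price of one additional set. Indeed, if $z$ is covered by $Y$, take $c_i:=W-w(Y_i)$. If $z$ is uncovered, then $b=0$, and $c_1=W$, $c_2=0$ shows that $S$ itself can be the additional set.

For a ripe link, the value
$$b(S):=w(S)+a(S)-W-1$$
is valid whenever it is at most $W/2$. To see this, take the longest prefix $S_1$ of weight at most $c_1$. If $S_1\ne S$, then $w(S_1)\ge c_1-a(S)+1$, and so $w(S_2)\le W+b(S)-c_1\le c_2$. By (7), the gain is at least $2\delta(S)+1-n(S)$.

Let $S$ be an inclusion-minimal ripe thread. It has at least two vertices, and both its ends have positive weight. One end $y$ can be removed without changing $a(S)$, and the rest is not ripe. Hence $b(S)<w(y)\le W/2$ and $n(S)\le\delta(S)+1$. Thus
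$$\text{contracting a minimal ripe thread $S$ has gain at least }\delta(S). \tag{8}$$

Now let $Z$ be a minimal critical piece. If $Z$ is a link that is not ripe, then it is loose and large, has weight at most $W$, and differs from $V\setminus\{r\}$. We output and delete it. If $Z$ is a ripe thread, we apply (8).

Any other ripe link contains a block. After straightening, this block has weight greater than $W$, so it is ripe and equals $Z$. It remains to treat the case that $Z$ is a block with $w(Z)>W$, or a large loose piece with at least three arms.

Apply Lemma 3 to a vertex of maximum weight to obtain $Z=K\cup P$. By minimality, $K$ is not large. In particular $w(K)\le 2W/3$.

*Case 1: $P$ is ripe.* Choose a minimal ripe subpath $S\subseteq P$. By Lemma 3, $K$ has a neighbor $u$ that lies outside $Z$ or is an end of $P$. Since $w(u)=0$, we have $u\notin S$. Delete $K$, dispose of it at $u$, and contract $S$. By (6) and (8), the gain is at least
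$$1-n(K)+\delta(S)\ \ge\ \delta(S)-\delta(K)\ \ge\ 0.$$

In the remaining cases $P$ is not ripe, so (6) gives
$$n(Z)\le\delta(K)+1+\delta(P)\le2\delta(P)+1. \tag{9}$$

*Case 2: $P$ is not ripe and $Z$ has at least three arms.* Use Lemma 2 to grow a set $Y$ from $K$ for as long as its weight stays at most $W$. Output $Y$, delete $Z$, and dispose of the components of $H[Z\setminus Y]$. These lie in $P$ and hence have weight at most $W$.

If $Y=Z$, the gain is $\Psi(Z)-C\ge0$. Otherwise $w(Y)\ge W+1-a(P)$. The gain is then at least $4w(Y)-n(Z)-C$, which is nonnegative by (7) and (9).

*Case 3: $P$ is not ripe and $Z$ is a block.* By Lemma 3 iii) and minimality, $P$ is not large either, so $\Psi(Z)\le4W$. Put $\alpha:=a(K)-1$ and $\beta:=a(P)-1\le\alpha$. From (5) we get
$$3w(Z)+\alpha+\beta\le4W\qquad\text{and}\qquad3n(Z)\le4(W-\alpha).$$

If $\alpha\le W/4$, contract $Z$ with $b=b(Z)=w(Z)+\alpha-W$. We have $1\le b\le(W+2\alpha)/3\le W/2$. The potential drops by
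$$4(W-\alpha)-n(Z)+1\ \ge\ \tfrac83(W-\alpha)+1\ \ge\ C.$$

If $\alpha>W/4$, then (5) gives $w(K)<7W/12$. Contract $Z$ with
$$b:=\max\{\,w(Z)+\beta-W,\ \ 2w(K)-W\,\}.$$
The first term is positive and at most $(W+\alpha)/3\le W/2$. The second term is less than $W/6$.

We check that $b$ is valid. Both ends of $P$ are adjacent to $K$, so by symmetry we may assume $c_1\ge c_2$. Then $c_1\ge(W+b)/2\ge w(K)$. Let $S_1$ consist of $K$ and the longest initial segment of $P$ for which $w(S_1)\le c_1$. This segment contains the first vertex of $P$, which has weight 0, so we obtain a division. If $S_1\neq Z$, then $w(S_2)\le w(Z)-c_1+\beta\le c_2$.

If $b$ equals the first term, the gain is nonnegative by (7) and (9). If $b$ equals the second term, the potential drops by at least $\Psi(Z)-4b\ge3(W+1)-2W/3\ge C$. □

### 3.4 A 3/2-approximation for CEP

**Corollary 6.** *Let $G$ be a bridgeless graph with $m$ edges and unit weights, and let $k\in\mathbb N$. In polynomial time we can find*

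*a) a connected $k$-partition in which every part has at least $\frac23\lfloor m/k\rfloor$ edges, and*

*b) a connected $k$-partition in which every part has at most $\frac32\lceil m/k\rceil$ edges.*

*These are $\frac32$-approximations for the max-min CEP and the min-max CEP, respectively.*

*Proof.* Subdivide each edge of $G$ by a vertex of weight 1. Replace each vertex of degree $d\ge3$ by a cycle of length $d$, attaching one incident edge to each cycle vertex. Finally, subdivide one edge by the root. All vertices except the first $m$ subdivision vertices get weight 0. The result is a frame with $\Phi(V)=2m$ and $\Psi(V)=3m$. Disjoint connected sets of the frame correspond to edge-disjoint connected subgraphs of $G$.

a) Let $q:=\lfloor m/k\rfloor$ and $s:=\lceil2q/3\rceil$. The case $s\le1$ is trivial. Otherwise $L:=s-1$ satisfies $3L+1\le2q$, so Theorem 4 applies. We add the uncovered edges to adjacent parts one at a time.

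b) Let $q:=\lceil m/k\rceil$. The case $q=1$ is trivial. Otherwise $W:=\lfloor3q/2\rfloor$ satisfies $2W+1\ge3q$, so Theorem 5 applies. □

The constant $\frac23$ cannot be improved. Take a bridgeless cubic graph on $\nu$ vertices, replace each edge by a path of length $L$, and let $k:=\nu+1$. A part with more than $L$ edges uses two edges at a vertex of degree 3, so at most $\nu$ parts are that large. Meanwhile, $m/k$ tends to $\frac32L$ as $\nu$ grows.

Weights can be handled with an additive error, using the rounding idea of Lenstra, Shmoys, and Tardos [LST90].

**Corollary 7.** *Let $G$ be bridgeless with positive integer edge weights. In time polynomial in $w(G)$, we can find a connected $k$-partition with all weights at least $\frac23\lfloor w(G)/k\rfloor-w_{\max}$, and one with all weights at most $\frac32\lceil w(G)/k\rceil+w_{\max}$.*

*Proof.* Subdivide each edge $e$ into $w(e)$ unit edges and apply Corollary 6. Some original edges are now shared by several parts. A part remains connected if it receives any subset of its shared edges completely and gives up the others.

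Consider the bipartite graph of parts and shared edges, weighted by the shares. Shift shares along cycles, preserving all totals, until this graph is a forest. Root each tree at a part.

For the lower bound, give every shared edge to its parent. For the upper bound, give it to a child if it has one, and to its parent otherwise. Each part loses at most one edge in the first case and gains at most one edge in the second. □

## 4 Lower bounds for the CEP

All instances in this section have unit weights.

### 4.1 The max-min objective

We rely on the following result.

**Theorem 8** (Bazgan, Santha, and Tuza [BST99]). *Unless P = NP, no polynomial-time algorithm approximates the longest path within a constant factor in cubic Hamiltonian graphs.*

Let $F$ be a cubic Hamiltonian graph on $\nu$ vertices, and let $h$ be one of its vertices. Fix a constant $p\in\mathbb N$ and put
$$N:=4(\nu+1),\qquad M:=(2p+1)N,\qquad t:=8(2p+1),\qquad k:=\frac{t\nu}2+1.$$
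Note that $t(\nu+1)=2M$.

The graph $G$ consists of $t$ copies of $F$ and one central vertex. A *spoke* joins the central vertex to $h$ in each copy. At every vertex of every copy we attach a pendant path with $M$ edges, called a *leg*.

**Lemma 9.** *Given $k$ edge-disjoint connected subgraphs of $G$ with more than $M+N$ edges each, we can find a cycle of length at least $\nu/2$ in $F$ in polynomial time.*

*Proof.* Call a subgraph *local* if it contains no spoke. A local subgraph lies in one copy and its legs. Since $F$ has fewer than $N$ edges, it meets at least two legs, and so it contains their first edges. Hence a copy has at most $\nu/2$ local subgraphs. Call the copy *full* if it has exactly $\nu/2$.

If $f$ copies are not full, then at least $f+1$ subgraphs are not local. One of these, say $X$, contains only spokes of full copies.

In a full copy, the local subgraphs use the first edges of all legs. They also contain edge-disjoint paths that join the vertices of $F$ in pairs. The union $J$ of these paths has odd degree at every vertex, so all degrees of $F-E(J)$ are 0 or 2. Within this copy, $X$ thus uses no leg and is confined to at most one cycle.

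Let $\ell$ be the greatest length of these cycles over all full copies, or 0 if there is none. Then $t(\ell+1)\ge|E(X)|>M=t(\nu+1)/2$. Since $\nu$ is even, $\ell\ge\nu/2$. □

**Theorem 10.** *Let $\varepsilon>0$. Unless P = NP, the max-min CEP with unit weights has*

*a) no polynomial-time $(2-\varepsilon)$-approximation, and*

*b) no polynomial-time $(\frac32-\varepsilon)$-approximation on bridgeless graphs.*

*Proof.* a) Fix a Hamiltonian cycle of $F$. The remaining edges form a perfect matching. In every copy, each matching edge and its two legs form a part with $2M+1$ edges. The spokes and the $t$ Hamiltonian cycles form one further part with $2M$ edges. So the optimum for $(G,k)$ is at least $2M$.

An algorithm with ratio less than
$$\frac{2M}{M+N}=\frac{2p+1}{p+1}$$
returns parts with more than $M+N$ edges. By Lemma 9, it finds a path through half of the vertices of $F$. As $p$ is an arbitrary constant, Theorem 8 gives the claim.

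b) Group the copies into pairs. For each pair and each vertex of $F$, connect the two corresponding legs by a chain with $2p$ *hubs* $x_1,y_1,\dots,x_p,y_p$. The hubs $x_1$ and $y_p$ are the free ends of the two legs. We join $x_i$ to $y_i$ by two paths, and $y_i$ to $x_{i+1}$ by one path $Q_i$. All these paths have $M$ edges. Let $Q_0$ and $Q_p$ denote the two legs.

The resulting graph $G'$ is bridgeless and has $pt\nu$ hubs, all of degree 3. Put $k':=k+pt\nu$ and $W:=(3p+1)N\le 2M$.

We construct $k'$ parts with at least $W$ edges each. Orient each chain from $Q_0$ to $Q_p$. Give the first $W/2-iN$ edges of $Q_i$ to its initial vertex and the remaining edges to its final vertex. Every vertex of a copy of $F$ then receives $W/2$ edges.

The hubs $x_i$ and $y_i$ together receive $M-N$ edges. Including the two paths between them, they have $3M-N=2W$ edges. Cutting these two paths gives each hub a connected part with exactly $W$ edges. The other $k$ parts are formed from the matching edges and the Hamiltonian cycles as in a).

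Conversely, consider a connected $k'$-partition of $G'$ whose parts have more than $M+N$ edges. At most one part uses two edges at any given hub. So at least $k$ parts use at most one edge at every hub. Such a part is too large to lie in a path between two hubs, and it is therefore a connected subgraph of $G$.

Lemma 9 applies to these parts. Consequently, no ratio below $W/(M+N)=(3p+1)/(2p+2)$ is possible, and this quantity tends to $\frac32$. □

### 4.2 The min-max objective

Here we force one part to collect weight on every level of a recursive construction. This amplification idea is due to Chen et al. [Che+07], who used it for confluent flows in directed graphs. Encoding a truth assignment by a path through a chain of cycles goes back to Even, Itai, and Shamir [EIS76].

We reduce from planar monotone rectilinear 3-SAT, which is NP-complete [BK12]. In this problem every clause has at most three literals, all of the same sign. The variable-clause incidence graph is given with a plane drawing that has the variables on a line, the positive clauses above it, and the negative clauses below it.

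**Theorem 11.** *For every $\varepsilon>0$, it is NP-hard to approximate the min-max CEP within $2-\varepsilon$, even on planar graphs of maximum degree 3 with unit weights.*

*Proof.* Fix a constant $d\in\mathbb N$. We first describe a gadget.

Each variable is represented by a cycle with a left and a right vertex. These vertices divide the cycle into an upper *side* for the positive literal and a lower side for the negative literal. One edge joins the right vertex of each cycle to the left vertex of the next. One further edge joins an *input* vertex to the first cycle, and another joins the last cycle to the *main output*.

For each clause $c$ containing a literal $\lambda$, the side of $\lambda$ has an edge $u_{\lambda c}v_{\lambda c}$. These edges are pairwise disjoint, avoid the left and right vertices, and follow the order of the drawing. All edges described so far are called *free*.

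Each clause $c$ has a vertex that is joined to each of its vertices $u_{\lambda c}$ by a *toll path* with $N$ edges. From every $v_{\lambda c}$, another toll path with $N$ edges leads to an output vertex of its own.

We arrange copies of the gadget in a tree with $d$ levels. Each output on a level less than $d$ is identified with the input of a new copy. At each output on level $d$ we attach a leg with $M:=dN$ edges. Let $N$ be the total number of free edges, and let $k$ be the number of legs. The graph is planar, has maximum degree 3, and has polynomial size.

*Suppose that the formula is satisfiable.* We partition each gadget into connected sets, one for each output. The *main set* is the path from the input to the main output along the sides of the false literals. Every other set starts as the toll path to its output.

For each clause $c$, choose a true literal $\lambda$. Add the edge $u_{\lambda c}v_{\lambda c}$ and all toll paths at the clause vertex to the set at $v_{\lambda c}$. Distribute the remaining free edges to adjacent sets. Main sets contain no toll paths, and the other sets contain at most four.

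Now unite the set of each output with the main set of the next gadget, or with the attached leg. This gives $k$ connected parts. Each contains one leg and at most one set that is not a main set. Hence each has at most $M+4N+N$ edges.

*Suppose that the formula is unsatisfiable.* Assume that all parts of some connected $k$-partition have fewer than $2M$ edges. A part containing the last edges of two legs would contain both legs completely. So each of the $k$ parts contains the last edge of exactly one leg.

Let $X$ be the part containing the input edge of the top gadget. It contains a whole leg and a path from the top input to this leg. The path crosses $d$ gadgets, each from the input to an output. We claim that $X$ contains a toll path in each of them.

This is clear if the path uses a toll path in the gadget. Otherwise it runs to the main output along one side of every variable. Declare the literals of these sides false. Some clause $c$ then has only false literals, so both free edges at each of its vertices $u_{\lambda c}$ belong to $X$.

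Consider any part containing an edge of a toll path at the clause vertex of $c$. It has to reach a leg, so it contains one of these free edges and equals $X$. This proves the claim.

Thus $X$ has at least $M+dN=2M$ edges, a contradiction. The two cases differ by a factor of at least $2M/(M+5N)=2d/(d+5)$, which tends to 2. □

Connected edge partitions of a graph are the connected vertex partitions of its line graph. Theorems 10 and 11 therefore also show that, unless P = NP, the 2-approximations of [Bor+21] for vertex partitions of claw-free graphs are optimal.
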